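\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\prob}[1]{\textsc{#1}}
\newcommand{\cc}[1]{\textup{\textsf{#1}}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\gridergm}{GridERGM}

\title{ERGMs with Cycles are Harder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partition function of an exponential random graph model (ERGM) on $n$ vertices is a sum over $2^{\binom n2}$ graphs. We determine when this sum can be evaluated much faster than term by term, for models that combine arbitrary edge weights with any fixed set of homogeneous subgraph-count features. Expand the features as linear combinations of homomorphism counts. If every pattern graph that appears has maximum degree at most one, polynomial time suffices. Otherwise, if the patterns are all forests, time $2^{O(n\log n)}$ suffices and time $2^{O(n^{1-\varepsilon})}$ does not. If any pattern contains a cycle, then even time $2^{O(n^{2-\varepsilon})}$ does not suffice. For the triangle count, the last bound also applies to approximation and sampling. The lower bounds assume that 3-SAT with $m$ clauses has no randomized $2^{O(m^{1-\varepsilon})}$-time algorithm. Our main reduction counts graphs modulo one prime while reading their features modulo the square of another.
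\end{abstract}

\section{Introduction}

In an \emph{exponential random graph model} (ERGM), the probability of a graph is proportional to the exponential of a weighted sum of its features. A typical model of a social network has features of two kinds. Each pair of actors has its own edge weight, expressing their affinity. In addition, a few \emph{homogeneous} features, such as the numbers of stars and triangles in the Markov graphs of Frank and Strauss~\cite{FS}, carry one weight each for the whole network. To evaluate a likelihood one needs the normalizing constant, or \emph{partition function}, which has a term for every graph on the $n$ actors.

Much of the algorithmic theory of these models concerns Markov chains for the case of equal edge weights~\cite{BBS,BNN}. The worst case was studied by Bannister, Devanny, and Eppstein~\cite{BDE}. They proved that, with edge weights and a triangle count, the partition function is $\cc{\#P}$-hard, and that approximation and sampling are also intractable. They then proved a dichotomy under which every induced subgraph feature with at least three vertices is $\cc{\#P}$-hard. That dichotomy relies on giving each copy of the subgraph its own weight. It also does not distinguish running time $2^{n}$ from running time $2^{n^2}$, and some hard sums over all edge subsets, such as the Tutte polynomial, do have $2^{O(n)}$-time algorithms~\cite{BHKK}.

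We ask which homogeneous features force one to spend about as long as it would take to list all the graphs. Every subgraph count, induced or not, is in a unique way a linear combination of homomorphism counts from small pattern graphs. For every fixed finite set of such linear combinations, we show the following. The lower bounds hold for every $\varepsilon>0$ under the randomized Satisfiability Hypothesis, stated in Section~\ref{sec:prelim}, and use weights of polynomial magnitude as in~\cite{BDE}.
\begin{itemize}
\item If every pattern has maximum degree at most one, the partition function can be computed in polynomial time.
\item If every pattern is a forest and some pattern has a vertex of degree at least two, it can be computed in time $2^{O(n\log n)}$, but not in time $2^{O(n^{1-\varepsilon})}$.
\item If some pattern contains a cycle, it cannot be computed in time $2^{O(n^{2-\varepsilon})}$. For the triangle count, this much time does not suffice for approximation or sampling either.
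\end{itemize}

Thus the best power of $n$ in the exponent is always $0$, $1$, or $2$. Star counts and the degree-correlation statistic $\sum_{uv\in E}\deg(u)\deg(v)$ have power $1$. Triangles, four-cycles, and three-edge paths have power $2$. So does the number of induced copies of any one graph with three or more vertices. In particular, every hard case of the dichotomy in~\cite{BDE} requires nearly exhaustive search, even when all copies of the subgraph share one weight.

The closest lower bound that we know is due to Kowalik and Soca{\l}a~\cite{KS}, who encode a formula with $m$ clauses as a list edge coloring instance on $O(\sqrt m)$ vertices. We also store a variable in each of nearly $n^2$ edges. Their color lists, however, let them choose which edges interact, and a homogeneous feature gives us no such choice. A graph with $n^{2-o(1)}$ edges has $n^{4-o(1)}$ four-cycles, and a four-cycle feature sees them all. The use of homomorphism expansions to classify counting problems comes from Curticapean, Dell, and Marx~\cite{CDM}, but their way of isolating one term does not apply directly, because our features occur in an exponent inside a sum over graphs.

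Our main new tool is a \emph{forest filter}. This is a fixed bipartite graph on whose edges a $p$-group acts transitively, and which receives a multiple of $q^2$ homomorphisms from every small graph that contains a cycle. When we count modulo $p$, each copy of the filter behaves as a single edge. When we read the feature modulo $q^2$, the unwanted cycles disappear. The principle that only the fixed points of a $p$-group matter modulo $p$ has a long history in complexity theory~\cite{RV,FJ}, and D\"orfler et al.~\cite{DRSW} applied it to edge-transitive bipartite graphs. We take from Dell et al.~\cite{DHMTW} the idea of combining modular counting with isolation, and we route variables through a permutation network, as is done in short probabilistically checkable proofs~\cite{PS}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Homogeneous features.}
All graphs are simple, and $\hom(F,G)$ is the number of maps $V(F)\to V(G)$ that take edges to edges. By a \emph{homogeneous feature} we mean an integer-valued function
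\[
\varphi(G)=\sum_F c_F\hom(F,G),
\]
where the sum is over finitely many nonisomorphic graphs and the $c_F$ are nonzero rationals. The expansion is unique, and we call its graphs the \emph{patterns} of $\varphi$. Counts of subgraphs and of induced subgraphs have such expansions~\cite{Lov,CDM}. The patterns of the number of subgraphs isomorphic to $H$ are exactly the graphs obtained from $H$ by partitioning its vertices into independent sets and merging each set~\cite[Eq.~(2)]{CDM}.

Fix a finite set $S$ of homogeneous features. Given integer weights $w_e$ for the pairs of vertices and $\theta_\varphi$ for the features, the \emph{score} of a graph $G$ is $\sum_{e\in E(G)}w_e+\sum_{\varphi\in S}\theta_\varphi\varphi(G)$. Following~\cite{BDE} we use base two, so $G$ has probability $2^{\mathrm{score}(G)}/Z$, where $Z=\sum_G2^{\mathrm{score}(G)}$.

\begin{problem} \prob{$S$-PARTITION}

\textsc{Input:} a number $n$ of vertices and integer weights $w_e$ and $\theta_\varphi$, in unary

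\textsc{Output:} the partition function $Z$
\end{problem}

Our exponential time bounds omit factors polynomial in the input length. Hidden constants may depend on $S$, and $\tilde O$ also hides polylogarithmic factors.

We will use an algorithm for $Z$ through the following lemma, which combines interpolation with the device of~\cite{BDE} for confining unwanted graphs to the fractional part of $Z$. A \emph{marking} declares each pair of vertices to be \emph{present}, \emph{absent}, or \emph{free}. A graph \emph{respects} the marking if it contains every present pair and no absent pair.

\begin{lemma}\label{lem:count}
Let $\varphi\in S$. Suppose we are given a marking on $n$ vertices and sets $E_1,\dots,E_s$ of free pairs. Then we can count the graphs $G$ that respect the marking, separately for each value of
\[
\bigl(|E(G)\cap E_1|,\dots,|E(G)\cap E_s|,\varphi(G)\bigr),
\]
in time $n^{O(s+1)}$, using calls to \prob{$S$-PARTITION} with $n$ vertices and weights polynomial in $n+s$.
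\end{lemma}
\begin{proof}
Let the integer $U=n^{O(1)}$ bound $|\varphi|$. For $z\in\{0,\dots,n^2\}^s$ and $\theta\in\{0,\dots,2U\}$, give $\varphi$ weight $\theta$ and the other features weight zero. Give a free pair $e$ weight $\sum_{i:e\in E_i}z_i$, a present pair weight $\Lambda=n^2+sn^4+4U^2$, and an absent pair weight $-\Lambda$. Let $h$ be the number of present pairs. The graphs that violate the marking contribute less than one in total to $2^{\theta U-h\Lambda}Z$, so
\[
\bigl\lfloor 2^{\theta U-h\Lambda}Z\bigr\rfloor=\sum_{G\text{ respecting the marking}}(2^\theta)^{\varphi(G)+U}\prod_i(2^{z_i})^{|E(G)\cap E_i|}.
\]
This is a polynomial of degree at most $2U$ in $2^\theta$ and at most $n^2$ in each $2^{z_i}$. Interpolation recovers its coefficients, which are the required counts.
\end{proof}

When applying the lemma we may replace $\varphi$ by a multiple, and so assume that the $c_F$ are integers.

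\paragraph{The Satisfiability Hypothesis.}
Exponential lower bounds were traditionally based on the Exponential Time Hypothesis, which was refuted in 2026; see~\cite{MIT}. Like the authors of~\cite{MIT}, we use the weaker hypothesis of Stearns and Hunt~\cite{SH}. We need its randomized form.
\begin{quote}
\textbf{SH.} There is no $\varepsilon>0$ for which a bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $2^{O(m^{1-\varepsilon})}$.
\end{quote}
Our lower bounds apply to randomized algorithms as well. We use two known reductions, both of which are unconditional.
\begin{description}
\item[Isolation~\cite{VV,NRS}.] In randomized polynomial time, a 3-CNF formula with $m$ clauses can be mapped to one with $\tilde O(m)$ clauses, so that an unsatisfiable formula stays unsatisfiable, and a satisfiable formula becomes uniquely satisfiable with probability $\Omega(1/m)$. (One imposes random affine equations with a Toeplitz matrix. Fast convolution checks them with a circuit of size $\tilde O(m)$.)
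\item[Matchings~{\cite[proof of Theorem~1.3(i),(ii)]{DHMTW}}.] The satisfying assignments of a 3-CNF formula with $m$ clauses can be counted in polynomial time, given an oracle that counts perfect matchings in bipartite graphs with $O(m\log m)$ edges.
\end{description}

\paragraph{Grid formulas.}
We will have far fewer vertices than clauses, so many clauses must share each gadget. The following normal form makes this possible.

\begin{definition}
A \emph{grid formula of order $k$} is a CNF formula whose variables are some of the cells of an array with at most $k$ rows and $k$ columns. Each clause has at most three literals, on distinct cells, and is designated either \emph{vertical}, with all its cells in one column, or \emph{horizontal}, with all its cells in one row. The \emph{shape} of a vertical clause is its set of rows, each with the sign of its literal. Horizontal shapes are defined symmetrically. There may be at most $k$ shapes of each kind.
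\end{definition}

We write $A$, $B$, $C$, and $D$ for the sets of rows, columns, vertical shapes, and horizontal shapes. A variable is then named by a pair in $A\times B$, a vertical clause by a pair in $C\times B$, and a horizontal clause by a pair in $A\times D$. We let $\sign(c,a)\in\{1,-1,0\}$ record whether row $a$ occurs in shape $c$ positively, negatively, or not at all, and we define $\sign(d,b)$ in the same way.

\begin{lemma}\label{lem:grid}
A 3-CNF formula with $m$ clauses can be converted in polynomial time into a grid formula of order $O(\sqrt m\log m)$ with the same number of satisfying assignments.
\end{lemma}
\begin{proof}
Take the least $r\ge2$ with $4^r\ge4m$. Give the literal occurrences distinct positions $(u,v)\in\{0,1\}^r\times\{0,1\}^r$, so that the positions within one clause differ only in the last two bits of $u$. Let $\pi$ permute the occurrences of each variable cyclically and fix the unused positions. By the theorem of Bene\v{s}~\cite{Ben}, we can efficiently write $\pi$ as a composition of $T=4r-1$ permutations, each of which alters only one fixed bit. Let $(u_t,v_t)$ be the position of an occurrence $o$ after $t$ of these steps.

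Index both the rows and the columns by $\Z_T\times\{0,1\}^r$, and associate with $o$ the cells
\[
P_t(o)=\bigl((t,u_t),(t,v_t)\bigr)\quad(0\le t\le T),\qquad
P'_t(o)=\bigl((t,u_t),(t-1,v_{t-1})\bigr)\quad(1\le t\le T).
\]
Each step is a permutation that fixes $u$ for all positions or fixes $v$ for all positions. Therefore these cells are all distinct, except that $P_T(o)=P_0(\pi(o))$.

Equate $P_{t-1}(o)$ with $P'_t(o)$ by two vertical clauses, and $P'_t(o)$ with $P_t(o)$ by two horizontal clauses. These equations say precisely that all cells associated with one variable agree. They use $O(T2^r)$ shapes, because $t$ and $u_{t-1}$ leave at most two choices for $u_t$, and likewise for $v_t$. Finally, write each original clause on the cells $P_0(o)$ of its occurrences. These clauses are vertical and use $O(2^r)$ shapes.
\end{proof}

\section{Inapproximability}

We begin with the edge--triangle model of~\cite{BDE}. Here the free pairs can form a dense bipartite graph without creating any copies of the feature, and a direct reduction works.

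\begin{definition}
For a grid formula $\Psi$ and a positive integer $\alpha$, the model $\gridergm(\Psi,\alpha)$ has a row side and a column side. The row side has vertices $a^0,a^1$ for each row $a$, and a vertex $c_a$ for each vertical shape $c$ and each row $a$ of $c$. Its present pairs are all pairs $a^0a^1$, all pairs $c_ac_{a'}$, the pairs $c_aa^1$ with $\sign(c,a)=1$, and the pairs $c_aa^0$ with $\sign(c,a)=-1$. The column side is built symmetrically from vertices $b^0,b^1,d_b$.

The free pairs come in groups: the four pairs $a^ib^j$ for each variable $(a,b)$, the pairs $c_ab^0$ for each vertical clause $(c,b)$, and the pairs $a^0d_b$ for each horizontal clause $(a,d)$. All other pairs are absent. With $n$ the number of vertices, present, absent, and free pairs have weights $2n\alpha$, $-2n\alpha$, and $\alpha$, and the triangle count has weight $-2\alpha$.
\end{definition}

\begin{lemma}\label{lem:tri}
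Let $s_0$ be the score of the graph of present pairs, and let $K$ be the number of clauses of $\Psi$ plus twice its number of variables. The maximum score in $\gridergm(\Psi,\alpha)$ is at most $s_0+K\alpha$, with equality if and only if $\Psi$ is satisfiable.
\end{lemma}
\begin{proof}
Correcting a pair that violates the marking raises the score, and so does deleting a free edge that lies in a triangle. Say that two free pairs \emph{conflict} if they form a triangle with a present pair. The maximum score is then $s_0$ plus $\alpha$ times the largest size of a conflict-free set of free pairs.

Such a set has at most one pair from each clause group and at most two from each variable group. Two pairs from a variable group must be $\{a^0b^0,a^1b^1\}$, which we read as true, or $\{a^0b^1,a^1b^0\}$, which we read as false. Each pair in a clause group has exactly one conflict outside its group, and this conflict arises just when its literal is false. There are no other conflicts. Hence size $K$ is attainable exactly when $\Psi$ is satisfiable.
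\end{proof}

\begin{theorem}\label{thm:tri}
Assume SH, and fix $\varepsilon>0$ and a polynomial $f$. For ERGMs with edge weights and a triangle count, no algorithm running in time $2^{O(n^{2-\varepsilon})}$ approximates $Z$ within a factor of $2^{f(n)}$, or generates graphs within total variation distance $1-\varepsilon$ of the model.
\end{theorem}
\begin{proof}
Convert a formula with $m$ clauses into a grid formula $\Psi$, and take $\alpha=n^2+2\lceil f(n)\rceil$. The model $\gridergm(\Psi,\alpha)$ has $n=O(\sqrt m\log m)$ vertices, and all its scores are multiples of $\alpha$. By Lemma~\ref{lem:tri}, $Z\ge2^{s_0+K\alpha}$ if $\Psi$ is satisfiable, and $Z\le2^{\binom n2+s_0+(K-1)\alpha}$ otherwise. An approximation within $2^{f(n)}$ separates these cases.

The graphs of less than maximum score have total probability at most $2^{\binom n2-\alpha}=o(1)$. A sampler therefore returns a graph of maximum score with probability at least $\varepsilon-o(1)$, and repeating it also decides satisfiability. Either algorithm would take time $2^{\tilde O(m^{1-\varepsilon/2})}$, contrary to SH.
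\end{proof}

\section{Hardness}\label{sec:hard}

We now treat an arbitrary feature $\varphi=\sum_Fc_F\hom(F,\cdot)$, with integer coefficients, that has a cycle in some pattern. Let $v$ be the largest number of vertices in a pattern, and let $\ell\ge3$ be the greatest length of a cycle in a pattern. We will build graphs in which the only part of $\varphi$ that varies, modulo $q^2$, comes from cycles of length $\ell$ that we have placed deliberately. We first make sure that these cycles receive a nonzero coefficient.

Among the patterns containing an $\ell$-cycle, choose $F_0$ with the fewest edges. Name the vertices of one such cycle by the elements of $\Z_\ell$ in cyclic order, and let $H$ be $F_0$ with the edges of this cycle removed. We call the vertices of $H$ \emph{types}. For a vector $\alpha$ indexed by the types, define
\begin{equation}\label{eq:kappa}
\kappa(\alpha)=\sum_Fc_F\sum_{g}\sum_{h}\ \prod_{z\in V(F)\setminus g(\Z_\ell)}\alpha_{h(z)}.
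\end{equation}
Here $g$ ranges over the injections $\Z_\ell\to V(F)$ for which every $g(i)g(i+1)$ is an edge. The map $h$ ranges over the homomorphisms to $H$ from $F$ minus these $\ell$ edges that satisfy $h(g(i))=i$ for all $i$.

\begin{lemma}\label{lem:kappa}
There is a vector $\alpha$ of positive integers with $\kappa(\alpha)\ne0$.
\end{lemma}
\begin{proof}
It suffices to show that $\kappa$ is not the zero polynomial. Consider a term of~\eqref{eq:kappa} whose monomial is $\prod_{\tau\in V(H)\setminus\Z_\ell}\alpha_\tau$. Its map $h$ is a bijection $V(F)\to V(F_0)$ that takes edges of $F$ to edges of $F_0$. Since $F$ has an $\ell$-cycle, the choice of $F_0$ forces $F=F_0$. The identity map gives one such term, so the coefficient of this monomial is a positive multiple of $c_{F_0}$.
\end{proof}

Fix such an $\alpha$ and write $\kappa=\kappa(\alpha)$. The next lemma constructs the forest filter. A \emph{two-sided graph} is a bipartite graph with designated left and right sides.

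\begin{lemma}\label{lem:filter}
There exist distinct primes $p$ and $q$ with $q>3$ and $q\nmid\kappa$, a finite $p$-group $\Gamma$ acting transitively on each of two disjoint sets $L$ and $R$ with $|L|=|R|\equiv1\pmod{q^2}$, and distinct orbits $M_1,\dots,M_{q^2-1}$ of $\Gamma$ on $L\times R$, with the following property.

Let $T$ be a two-sided graph on at most $v$ vertices, with edge weights $w_e\in\{0,\dots,q^2-1\}$. Consider the maps that send its left side into $L$, its right side into $R$, and each edge $e$ into $M_1\cup\dots\cup M_{w_e}$. Modulo $q^2$, their number is $\prod_ew_e$ if $T$ is a forest, and zero otherwise.
\end{lemma}
\begin{proof}
For two-sided graphs $T$ and $M$, let $t(T,M)$ be the probability that a uniformly random side-preserving map from $T$ to $M$ is a homomorphism. If the sides of $M$ have sizes that are powers of $p$, then $t(T,M)\in\Z[1/p]$, and we may reduce it modulo $q$ or $q^2$. Let $\cyc(T)$ be the number of edges of $T$, minus its number of vertices, plus its number of components.

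For positive integers $I$ and $P$, let $M(I,P)$ have the pairs $(i,s)\in\Z_I\times\Z_P$ as its left vertices and the functions $g:\Z_I\to\Z_P$ as its right vertices, with an edge when $g(i)=s$. Adding a fixed function $g'$, by $(i,s)\mapsto(i,s+g'(i))$ and $g\mapsto g+g'$, is an automorphism. So is rotating $\Z_I$. Together these give an action of the wreath product $\Z_P\wr\Z_I$, of order $IP^I$, that is transitive on the edges and on each side.

We compute $t(T,M(I,P))$. Let $U$ be the left side of $T$, and let the random map send $u\in U$ to $(i_u,s_u)$ and a right vertex $z$ to $g_z$. Condition on the values $i_u$, and let $\pi$ be the partition of $U$ according to these values. Form $T^\pi$ by splitting each right vertex into one copy for each block of $\pi$, adjacent to its neighbors in that block. The values $s_u$ and $g_z(i_u)$ label the vertices of $T^\pi$ independently and uniformly from $\Z_P$. The map is a homomorphism exactly when these labels are constant on every component, which has probability $P^{\cyc(T^\pi)-|E(T)|}$. Therefore
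\[
t(T,M(I,P))=P^{-|E(T)|}\,Q_T(1/I,P),\qquad
Q_T(y,P)=\sum_\pi P^{\cyc(T^\pi)}\,y^{|U|-|\pi|}\prod_{j=0}^{|\pi|-1}(1-jy).
\]
If $T$ is a forest then so is each $T^\pi$, and $t(T,M(I,P))=P^{-|E(T)|}$. If $T$ has a cycle, then $Q_T(0,2)=1$, from the partition into singletons, while $Q_T(1,2)=2^{\cyc(T)}>1$, from the partition with one block. So in this case $Q_T(y,2)$ is a nonconstant integer polynomial with constant term one.

Given finitely many nonconstant integer polynomials, there are infinitely many primes modulo which each of them has a root~\cite{GB}. (Any large prime that splits completely in a splitting field of their product will do.) Choose such a prime $q>\max(3,|\kappa|)$ for the polynomials $Q_T(y,2)$, where $T$ ranges over the two-sided graphs with at most $v$ vertices that contain a cycle. Their roots $y_T$ are nonzero. By Dirichlet's theorem there is a prime $p$ that is a primitive root modulo $q$. We can thus choose powers $P$ and $I_T$ of $p$ with $P\equiv2$ and $I_T\equiv y_T^{-1}\pmod q$. Then $t(T,M(I_T,P))\equiv0\pmod q$.

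Let $M_0\subseteq L_0\times R_0$ be the side-by-side product of two copies of each $M(I_T,P)$, in which two tuples are adjacent if they are adjacent in every coordinate. (An empty product is a single edge.) The product $\Gamma_0$ of the wreath products is a $p$-group, transitive on $M_0$, $L_0$, and $R_0$. The quantity $t(T,\cdot)$ is multiplicative over products. Hence $t(T,M_0)\equiv0\pmod{q^2}$ for each $T$ in our list, whereas $t(T,M_0)=\rho^{|E(T)|}$ for forests, where $1/\rho$ is a power of $p$.

It remains to normalize and to provide for edge weights. Since $p$ has finite order modulo $q^2$, there is a power $J\ge q^2$ of $p$ with $J\equiv\rho\pmod{q^2}$. For the same reason there are powers $J',J''$ of $p$ such that
\[
L=L_0\times\Z_J\times\Z_{J'}\quad\text{and}\quad R=R_0\times\Z_J\times\Z_{J''}
\]
have equal sizes congruent to one modulo $q^2$. Let $\Gamma=\Gamma_0\times\Z_J\times\Z_{J'}\times\Z_{J''}$, with the cyclic factors acting by translation. Let $M_j$ consist of the pairs whose first coordinates form an edge of $M_0$ and whose second coordinates have the form $(s,s+j)$. Each $M_j$ is an orbit. Modulo $q^2$, the number of maps in the statement is $t(T,M_0)$ times the probability that the conditions on the second coordinates hold. That probability lies in $\Z[1/p]$, and for a forest it equals $\prod_e(w_e/J)$. Both claims follow.
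\end{proof}

\begin{definition}
Let $W$, $X$, and $Y$ be symmetric matrices on a set $V$, with zero diagonals and disjoint supports. Let $W$ have entries in $\{0,1\}$, and let $X$ and $Y$ have entries in $\Z_{q^2}$, represented by $0,\dots,q^2-1$. Suppose we have fixed two divisions of $V$ into left and right sides, the first a bipartition for the support of $X$ and the second for that of $Y$.

The \emph{lift} of $(W,X,Y)$ is the following graph. Its vertices are the triples $(u,\xi,\eta)$ with $u\in V$, where $\xi$ lies in $L$ or $R$ according to the side of $u$ in the first division, and $\eta$ does so according to the second. Two triples $(u,\xi,\eta)$ and $(u',\xi',\eta')$ are adjacent if $W_{uu'}=1$, or $\xi\xi'\in M_j$ for some $1\le j\le X_{uu'}$, or $\eta\eta'\in M_j$ for some $1\le j\le Y_{uu'}$.
\end{definition}

Group the homomorphisms from a pattern $F$ to the lift $G$ by their projections $f:V(F)\to V$. The projection determines which of the three matrices must account for each edge. The $\xi$ and $\eta$ coordinates can then be chosen independently, and Lemma~\ref{lem:filter} counts the choices of each. Thus
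\begin{equation}\label{eq:lift}
\hom(F,G)\equiv\sum_{\substack{E(F)=E_W\sqcup E_X\sqcup E_Y\\ E_X,\,E_Y\text{ acyclic}}}\ \sum_{f:V(F)\to V}\ \prod_{e\in E_W}W_{f(e)}\prod_{e\in E_X}X_{f(e)}\prod_{e\in E_Y}Y_{f(e)}\pmod{q^2}.
\end{equation}

We next encode a grid formula. Its \emph{switches} are the pairs $ab$ that name variables and the pairs $cb$ and $ad$ that name clauses. A \emph{setting} $\sigma$ assigns $0$ or $1$ to each switch, and we extend it by zero to other pairs.

\begin{definition}\label{def:Gsigma}
For a grid formula and a setting $\sigma$, the graph $G_\sigma$ is the lift of the matrices built as follows. Unspecified entries are zero.
\begin{enumerate}
\item Place the sets $C,B,A,D$ on levels $1,2,3,4$ respectively. Let $X$ agree with $\sigma$ on the switches.
\item Extend each $a\in A$ by new vertices to a path $a=a_3,a_4,\dots,a_\ell$, and each $b\in B$ to a path $b=b_2,b_1,\dots,b_{5-\ell}$. Subscripts denote levels, and the paths are trivial if $\ell=3$. Set $X=1$ on the edges of these paths.
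\item Set $Y_{ca_\ell}=q\sign(c,a)$ and $Y_{db_{5-\ell}}=q\sign(d,b)$ for all $a,b,c,d$.
\item For each two consecutive levels, add one \emph{balancing} vertex to each, with nonzero entries only in the block of $X$ between these two levels. This adds a row and a column to the block. Fill the new column with the negated row sums, the new row with the negated column sums, and the corner with the total of the old row sums. Now every row and column of the block sums to zero in $\Z_{q^2}$.
\item Give each vertex on level $j$ the type $j\bmod\ell$. Add fewer than $q^2$ further vertices of each type $\tau\in V(H)$, on no level, so that the number of vertices of type $\tau$ is congruent to $\alpha_\tau$ modulo $q^2$. Set $W_{uu'}=1$ when the types of $u$ and $u'$ are adjacent in $H$.
\end{enumerate}
\end{definition}

Entries of $X$ join levels that differ by one, and entries of $Y$ join levels that differ by $\ell-1$. Both therefore join consecutive types of $\Z_\ell$, which are nonadjacent in $H$, so the three supports are disjoint. For the left side of the first division we take the odd levels, and for that of the second we take $C\cup D$. If the formula has order $k$, then $G_\sigma$ has $O(k)$ vertices.

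For a vertical clause $\chi=cb$ put $\lambda_\chi(\sigma)=\sum_a\sign(c,a)\sigma(ab)$, and for a horizontal clause $\chi=ad$ put $\lambda_\chi(\sigma)=\sum_b\sign(d,b)\sigma(ab)$. If we read the variable switches as a truth assignment, then $\lambda_\chi$ is the number of true literals of $\chi$ minus its number of negative literals.

\begin{lemma}\label{lem:value}
There is a residue $\varphi_0$, independent of $\sigma$, such that
\[
\varphi(G_\sigma)\equiv\varphi_0+q\kappa\sum_{\text{clauses }\chi}\sigma(\chi)\lambda_\chi(\sigma)\pmod{q^2}.
\]
\end{lemma}
\begin{proof}
Expand $\varphi(G_\sigma)$ using~\eqref{eq:lift}. The terms with $E_X=\emptyset$ do not depend on $\sigma$, and we let $\varphi_0$ be their sum. The terms with $|E_Y|\ge2$ vanish, since every entry of $Y$ is a multiple of $q$. Consider a pattern $F$ and a partition of its edges with $E_X\neq\emptyset$ and $|E_Y|\le1$.

Suppose that some vertex $z$ meets exactly one edge $zz'$ of $E_X$ and no edge of $E_Y$. Fix $f$ away from $z$ and sum over $f(z)$. The factors from $W$ depend only on the type of $f(z)$. By balancing, the entries $X_{uf(z')}$ sum to zero over the vertices $u$ of any one type. So this partition contributes zero.

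We may therefore assume that every leaf of the forest $E_X$ meets $E_Y$. A forest with an edge has at least two leaves, and it has exactly two only if its edges form a path. Hence $E_Y$ is a single edge, and $E_X$ is a path between its ends. Together they form a cycle of $F$, so the path has at most $\ell-1$ edges. In a nonzero term, $f$ sends the ends of the path to levels $\ell-1$ apart. The path thus has exactly $\ell-1$ edges, and its image moves monotonically through the levels.

A balancing vertex cannot be an end of this image, as it has no entries in $Y$. It cannot be an interior vertex either, as its entries in $X$ all lead to one level. The image is consequently one of the walks
\[
c,\,b,\,a_3,\,\dots,\,a_\ell\qquad\text{or}\qquad d,\,a,\,b_2,\,\dots,\,b_{5-\ell}.
\]
The factors from $X$ and $Y$ multiply to $q\sign(c,a)\sigma(cb)\sigma(ab)$ in the first case and to $q\sign(d,b)\sigma(ad)\sigma(ab)$ in the second.

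Fix one of these walks. It has one vertex of each type in $\Z_\ell$, in cyclic order. Choosing the cycle of $F$ and its map onto the walk is therefore the same as choosing an injection $g$ in~\eqref{eq:kappa}: we let $g(i)$ be the vertex that is sent to type $i$. The factors from $W$ require the types of the images to form a homomorphism $h$ as in~\eqref{eq:kappa}, and each vertex $z$ off the cycle then has $\alpha_{h(z)}$ possible images modulo $q^2$. So the walk has total coefficient $\kappa$. Summing over the walks gives the formula.
\end{proof}

We can find $\varphi_0$ by evaluating $\varphi$ at the all-zero setting. However, we cannot ask an ERGM to sum only over the graphs $G_\sigma$, because a switch controls many edges of $G_\sigma$ and the model chooses them individually. Counting modulo $p$ removes this difficulty.

\begin{lemma}\label{lem:modp}
Let $\varphi\in S$, and let $\omega$ be a primitive $q$th root of unity in a fixed finite field of characteristic $p$. For a grid formula of order $k$, let $N_\chi(x)$ be the number of literals of clause $\chi$ that are true under the assignment $x$. Then
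\[
\Sigma=\sum_x\prod_\chi\bigl(1-\omega^{N_\chi(x)}\bigr)
\]
can be computed in time $k^{O(k)}$, using calls to \prob{$S$-PARTITION} with $O(k)$ vertices and weights polynomial in $k$.
\end{lemma}
\begin{proof}
The \emph{profile} of a setting lists, for each vertex of $A\cup B\cup C\cup D$ and each adjacent level, how many switches between them are on. There are $k^{O(k)}$ candidate profiles, and the balancing entries depend on a setting only through its profile.

Fix a candidate $\delta$, and use it to compute the balancing entries. For each switch $uu'$, let $O_{uu'}$ be the set of pairs $(u,\xi,\eta)(u',\xi',\eta')$ with $\xi\xi'\in M_1$. These are the edges that the switch controls, and there are $\mu=|M_1|\,|L|^2$ of them. Mark all these pairs free, and mark every other pair present or absent as the definition of the lift dictates.

Let $\Gamma^*$ be a product of copies of $\Gamma$. One copy acts on the $\xi$ coordinates of all vertices. Each connected component of the support of $Y$, including each isolated vertex, has a further copy that acts on the $\eta$ coordinates over that component. Then $\Gamma^*$ is a $p$-group acting on the vertices, and it preserves the marking and each set $O_{uu'}$. Every nontrivial component of $Y$ lies within $C\cup\{a_\ell:a\in A\}$ or within $D\cup\{b_{5-\ell}:b\in B\}$, so the two ends of a switch lie in different components. It follows that $\xi\xi'$, $\eta$, and $\eta'$ can be moved independently, and that $O_{uu'}$ is a single orbit of $\Gamma^*$.

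Apply Lemma~\ref{lem:count} with the following $O(k)$ sets of free pairs. For each coordinate of the profile, take the union of the orbits of the switches that it counts. For $i=0,1,2,3$, take the union of the orbits of the clauses with $i$ negative literals. For any $m_0,\dots,m_3$ and any residue $y$ modulo $q^2$, we learn the number of graphs $G$ respecting the marking for which the first statistics equal $\mu\delta$, the last four equal $\mu m_0,\dots,\mu m_3$, and $\varphi(G)\equiv y$.

Because $\varphi$ is invariant under isomorphism, $\Gamma^*$ permutes these graphs. Their number is therefore congruent modulo $p$ to the number that it fixes. A fixed graph contains all or none of each orbit. So the fixed graphs are exactly the graphs $G_\sigma$ for which $\sigma$ has profile $\delta$, turns on $m_i$ clauses with $i$ negative literals for each $i$, and has $\varphi(G_\sigma)\equiv y$.

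For such a setting, let $x$ be the assignment given by its variable switches. By Lemma~\ref{lem:value}, and since $q\nmid\kappa$, the residue $y$ determines $\sum_\chi\sigma(\chi)\lambda_\chi(\sigma)$ modulo $q$. Adding $\sum_iim_i$ gives $\sum_\chi\sigma(\chi)N_\chi(x)$ modulo $q$, and we also know $\sum_\chi\sigma(\chi)=\sum_im_i$. Summing over $\delta$, the $m_i$, and $y$, we can thus evaluate in characteristic $p$ the sum
\[
\sum_\sigma\prod_\chi\bigl(-\omega^{N_\chi(x)}\bigr)^{\sigma(\chi)}.
\]
Summing out the clause switches shows that this equals $\Sigma$.
\end{proof}

\begin{theorem}\label{thm:cycle}
Assume SH. If some pattern of a feature in $S$ contains a cycle, then \prob{$S$-PARTITION} cannot be solved in time $2^{O(n^{2-\varepsilon})}$ for any $\varepsilon>0$.
\end{theorem}
\begin{proof}
Suppose that it can, with $\varepsilon<1$. Given a 3-CNF formula with $m$ clauses, apply isolation and then Lemma~\ref{lem:grid}, obtaining a grid formula of order $k=\tilde O(\sqrt m)$. Compute $\Sigma$ by Lemma~\ref{lem:modp}. If the algorithm for $Z$ is randomized, repeat each call polynomially many times and take the majority answer, so that with probability $1-2^{-m}$ all calls are answered correctly.

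Since $q>3$, the factor $1-\omega^{N_\chi(x)}$ is zero exactly when $x$ falsifies $\chi$. Thus $\Sigma=0$ if there is no satisfying assignment, and $\Sigma\ne0$ if there is exactly one. Repeating the procedure $O(m)$ times decides the original formula with bounded error. The total time is $k^{O(k)}2^{O(k^{2-\varepsilon})}=2^{\tilde O(m^{1-\varepsilon/2})}$, contrary to SH.
\end{proof}

\section{Trichotomy}

It remains to classify the features whose patterns are forests. We give the two algorithms first.

\begin{lemma}\label{lem:easy}
If every pattern of every feature in $S$ has maximum degree at most one, then \prob{$S$-PARTITION} can be solved in polynomial time.
\end{lemma}
\begin{proof}
A pattern with $i$ isolated vertices and $j$ disjoint edges has $n^i(2|E(G)|)^j$ homomorphisms to $G$. So the features add to the score an amount $s(m)$ that depends only on $m=|E(G)|$. Then $Z$ is the sum over $m$ of $2^{s(m)}$ times the coefficient of $z^m$ in $\prod_e(1+2^{w_e}z)$.
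\end{proof}

\begin{lemma}\label{lem:forest}
If every pattern of every feature in $S$ is a forest, then \prob{$S$-PARTITION} can be solved in time $2^{O(n\log n)}$. The model can also be sampled in this expected time.
\end{lemma}
\begin{proof}
Root each component of each pattern, and let $\mathcal T$ be the set of rooted trees formed by a vertex and all its descendants. For $T\in\mathcal T$, let $h_T(u)$ count the homomorphisms from $T$ to $G$ that send the root to $u$, and let $g_T(u)$ be the sum of $h_T$ over the neighbors of $u$. If $x_{uu'}$ indicates the edges of $G$, and $T'$ ranges over the subtrees at the children of the root of $T$, then
\begin{equation}\label{eq:trees}
h_T(u)=\prod_{T'}g_{T'}(u),\qquad g_T(u)=\sum_{u'}x_{uu'}h_T(u').
\end{equation}
The table $g$ has $O(n)$ entries, each a nonnegative integer bounded by $n^{O(1)}$, and it determines all the features.

Try each of the $n^{O(n)}$ candidate tables $g$, and define $h$ from it by the first equation in~\eqref{eq:trees}. The second equation becomes a system of $O(n)$ linear equations in $x$ with nonnegative integer coefficients. By induction on the height of $T$, a graph satisfies this system if and only if $g$ is its true table. We can sum $2^{\sum_ew_ex_e}$ over the solutions by dynamic programming. We process the pairs one at a time, and take as the state the vector of partial sums, discarding it if an entry exceeds its target. There are $n^{O(n)}$ states. Multiplying by the factor due to the features and summing over $g$ gives $Z$. To sample, choose $g$ in proportion to its contribution and trace back randomly through its dynamic program.
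\end{proof}

For the corresponding lower bound we use a \emph{cherry}, meaning a two-edge path, in place of a cycle. Let $\varphi$ be a feature whose patterns are forests, at least one of which contains a cherry. Now let $v$ be the largest number of vertices in a pattern that contains a cherry. For a graph $H$ with two distinguished nonadjacent vertices $\tau_L$ and $\tau_R$, define
\[
\kappa_L(\alpha)=\sum_{F:\,|V(F)|=v}c_F\sum_{\text{cherries }P\subseteq F}\ \sum_h\ \prod_{z\in V(F)\setminus V(P)}\alpha_{h(z)},
\]
where $h$ ranges over the homomorphisms from $F-E(P)$ to $H$ that send the center of $P$ to $\tau_L$ and both its ends to $\tau_R$. Define $\kappa_R$ by exchanging $\tau_L$ and $\tau_R$.

\begin{lemma}\label{lem:cherry}
We can choose $H$ and a vector $\alpha$ of positive integers so that $\kappa_L(\alpha)\kappa_R(\alpha)\ne0$.
\end{lemma}
\begin{proof}
Among the $v$-vertex patterns that contain a cherry, choose $F_0$ with the fewest edges and, subject to that, with the least sum of squared degrees. It has a cherry $a,b,a'$ in which $a$ is a leaf. Form $H_1$ by deleting the vertex $a$ and the edge $ba'$, and naming $b$ as $\tau_L$ and $a'$ as $\tau_R$. Let $H_2$ be a copy of $H_1$ with these names exchanged. Let $H$ be their union, sharing only $\tau_L$ and $\tau_R$.

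Consider a term $(F,P,h)$ of $\kappa_L$ whose monomial is the product of $\alpha_\tau$ over the undistinguished vertices of $H_1$. Then $h$ maps $V(F)$ onto $V(H_1)$ and identifies only the two ends of $P$. As $F$ is a forest, these ends have no common neighbor in $F-E(P)$, so $h$ is injective on edges. By the choice of $F_0$ it is bijective on edges.

Thus $F$ is obtained from $H_1$ by dividing the edges at $\tau_R$ between two vertices and joining both to $\tau_L$. Suppose that they receive $i$ and $j$ edges. The sum of squared degrees of $F$ is then smaller than that of $F_0$ by $(i+j+1)^2+1-(i+1)^2-(j+1)^2=2ij$. So $ij=0$ and $F=F_0$. One such term exists, so the coefficient of the monomial is a positive multiple of $c_{F_0}$. By symmetry $\kappa_R$ is also a nonzero polynomial, and their product is nonzero at some positive integer point.
\end{proof}

\begin{lemma}\label{lem:match}
Suppose that $S$ contains a feature whose patterns are forests, at least one of which contains a cherry. Then the perfect matchings of a bipartite graph with $m$ edges can be counted in polynomial time using calls to \prob{$S$-PARTITION} with $O(m)$ vertices.
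\end{lemma}
\begin{proof}
We may assume that the input graph $G_0$ has sides of equal size and no isolated vertices. While it has a vertex of degree more than three, replace that vertex by a cherry, giving two of its edges to one end and the rest to the other. This preserves the number of perfect matchings. We end with a bipartite graph $G_0$ of maximum degree at most three, with $j=O(m)$ vertices on each side.

Take $H$ and $\alpha$ from Lemma~\ref{lem:cherry}. If $\kappa_L\kappa_R>0$, let $r=1$ and $G_1=G_0$. Otherwise let $r=2$, and form $G_1$ by subdividing every edge of $G_0$, with the old vertices on the left and the new ones on the right. An \emph{$r$-star} will mean a star with $r$ edges and its center on the right. In both cases, the perfect matchings of $G_0$ correspond to the sets of $j$ disjoint $r$-stars in $G_1$.

Let $k=O(m)$ be at least $|V(G_1)|$ and larger than a suitable constant. Let $W$ be the graph with $\alpha_\tau k$ vertices of each type $\tau\in V(H)$, adjacent when their types are adjacent in $H$. Place the left and right sides of $G_1$ among the vertices of types $\tau_L$ and $\tau_R$. Let $X^*$ be any $j$ disjoint $r$-stars between these two types, not necessarily in $G_1$. We claim that a set $X$ of $rj$ edges of $G_1$ consists of $j$ disjoint $r$-stars if and only if $\varphi(W\cup X)=\varphi(W\cup X^*)$. Lemma~\ref{lem:count}, with $W$ present and $E_1=E(G_1)$ free, then counts these sets in polynomial time.

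Taking degrees in $X$, put
\[
\Delta_L=\sum_{u\text{ left}}\deg(u)(\deg(u)-1),\qquad
\Delta_R=\sum_{u\text{ right}}\deg(u)(\deg(u)-r),\qquad
\Delta=|\Delta_L|+|\Delta_R|.
\]
The summands of $\Delta_L$ are nonnegative. Those of $\Delta_R$ are nonnegative when $r=1$ and nonpositive when $r=2$. So at most $\Delta$ vertices have a nonzero summand, and $\Delta=0$ exactly when $X$ consists of disjoint $r$-stars. Since degrees are bounded, all but $O(\Delta)$ edges of $X$ lie in components that are $r$-stars.

Count homomorphisms from two-sided graphs to $X$ and $X^*$ so as to preserve sides. For a fixed connected two-sided graph $P$ with at least one edge, $\hom(P,X)$ and $\hom(P,X^*)$ are $O(k)$ and differ by $O(\Delta)$. The difference is zero for a single edge. For a cherry it is $\Delta_L$ or $\Delta_R$, according to the side of the center. If $P$ has $c$ components, each with an edge, the difference is $O(\Delta k^{c-1})$.

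Expand $\hom(F,W\cup X)$ according to the set $P$ of edges of $F$ that are mapped into $X$, and the types $h(z)$ of the images of all vertices. Each feasible choice contributes $\hom(P,X)\prod_{z\notin V(P)}\alpha_{h(z)}k$. If $P$ is a matching, possibly empty, this is the same for $X$ and $X^*$. Otherwise $F$ contains a cherry, so $|V(F)|\le v$. The forest $P$ has $|V(P)|-|E(P)|$ components, so the two contributions differ by $O(\Delta k^{|V(F)|-1-|E(P)|})$. Only cherries in $v$-vertex patterns reach order $\Delta k^{v-3}$, and hence
\[
\varphi(W\cup X)-\varphi(W\cup X^*)=k^{v-3}\bigl(\kappa_L\Delta_L+\kappa_R\Delta_R+O(\Delta/k)\bigr).
\]
By the choice of $r$, the terms $\kappa_L\Delta_L$ and $\kappa_R\Delta_R$ cannot have opposite signs. For large $k$ the right side therefore vanishes exactly when $\Delta=0$, as claimed.
\end{proof}

\begin{theorem}\label{thm:main}
Let $S$ be a finite set of homogeneous features, and let $\mathcal F$ be the set of all their patterns. The following hold for every $\varepsilon>0$, with the lower bounds assuming SH.
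\begin{enumerate}
\item If every graph in $\mathcal F$ has maximum degree at most one, \prob{$S$-PARTITION} can be solved in polynomial time.
\item If every graph in $\mathcal F$ is a forest and one has a vertex of degree at least two, it can be solved in time $2^{O(n\log n)}$ but not in time $2^{O(n^{1-\varepsilon})}$.
\item If some graph in $\mathcal F$ contains a cycle, it can be solved in time $2^{O(n^2)}$ but not in time $2^{O(n^{2-\varepsilon})}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds come from Lemma~\ref{lem:easy}, Lemma~\ref{lem:forest}, and direct summation. In the second case, Lemma~\ref{lem:match} and the reduction to matchings quoted in Section~\ref{sec:prelim} reduce a formula with $m$ clauses to polynomially many instances with $O(m\log m)$ vertices, which gives the lower bound. In the third case the lower bound is Theorem~\ref{thm:cycle}.
\end{proof}

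\begin{corollary}
Let $H$ be a nonempty graph without isolated vertices. The number of subgraphs isomorphic to $H$ falls under case~1 of Theorem~\ref{thm:main} if $H$ is one edge, under case~2 if $H$ is a larger star or two disjoint edges, and under case~3 otherwise. For every graph $H$ with at least three vertices, the number of induced subgraphs isomorphic to $H$ falls under case~3.
\end{corollary}
\begin{proof}
Merging independent sets in a star with at least two edges, or in two disjoint edges, produces only forests, and a cherry is among them. Any other $H$ with more than one edge contains a cycle, or is a forest containing a three-edge path, or is a union of two or more stars with at least three edges in all. In the first case $H$ itself is a pattern with a cycle. In the second, merging the ends of the path creates a triangle. In the third, we can merge a cherry with an edge from another component, or edges from three different components, into a triangle.

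For induced copies, inclusion--exclusion expresses the count as a constant times a signed sum of the numbers of injective homomorphisms from the supergraphs of $H$ on $V(H)$. The complete graph on $V(H)$ is a pattern of exactly one of these terms, so it does not cancel.
\end{proof}

The stars and the pair of disjoint edges are also the graphs whose subgraph counts are determined by color refinement, as shown by Arvind et al.~\cite{AFKV}.

\section{Conclusion}

With arbitrary edge weights, the cost of normalizing an ERGM is governed by whether the patterns of its homogeneous features contain a cherry or a cycle. Forests can be summarized by $O(\log n)$ bits for each vertex, and this yields an algorithm far faster than listing all graphs. Under SH, a single cycle in a single pattern rules out any comparable saving, whatever the other terms may be.

Our general lower bound concerns exact computation, and its reduction takes subexponential time, so it is not a $\cc{\#P}$-hardness proof. We have extended the bound to approximation and sampling only for triangles. Cancellation modulo a prime says nothing about those tasks, and it remains open whether a model with edge weights and a four-cycle count can be sampled in time $2^{O(n^{2-\varepsilon})}$.

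\end{document}
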